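# Decentralized Federated Averaging Beyond the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated averaging with momentum (DFedAvgM) alternates local heavy-ball steps with one gossip step. The best known nonconvex bounds for such methods multiply the data heterogeneity by the inverse spectral gap of the mixing matrix. We show that the correct factor is the $\ell_2\to\ell_1$ norm of the Green matrix of the network, which is never larger and can be polynomially smaller. We also identify the correct factor for the gradient noise. This determines the worst-case error of DFedAvgM up to absolute constants, for every mixing matrix, every momentum, any number $K\ge2$ of local steps, and all stepsizes below the inverse mixing time. Bounded gradients are not needed. When they are available, we obtain a second bound with a network-independent stepsize. Our lower bound also shows that the original convergence theorem for DFedAvgM is incorrect as stated.

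## 1 Introduction

Federated averaging [2] saves communication by letting clients take several stochastic gradient steps between two aggregations. Sun, Li and Wang [1] replaced the server by gossip on a graph and used heavy-ball momentum in the local steps. They called the method DFedAvgM. Their main theorem states an $\mathcal O(1/\sqrt T)$ rate over $T$ rounds for smooth nonconvex losses with bounded noise, bounded heterogeneity and bounded gradients. That bound does not improve with the number $m$ of clients, and it diverges as the momentum $\theta$ tends to one.

Sharper results are known for $\theta=0$. Let $K$ be the number of local steps and $1-\lambda$ the spectral gap. Let $L$, $\Delta$, $\sigma_l$ and $\sigma_g$ be the smoothness constant, initial gap, noise and heterogeneity. Koloskova et al. [3] bound the expected squared gradient norm by

$$
\mathcal O\left(\sqrt{\frac{L\Delta\sigma_l^2}{mKT}}+\left[\frac{L\Delta}{T}\Big(\frac{\sigma_g}{1-\lambda}+\frac{\sigma_l}{\sqrt{(1-\lambda)K}}\Big)\right]^{2/3}+\frac{L\Delta}{(1-\lambda)T}\right).\tag{1}
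$$

For $K=1$, Takezawa, Koloskova and Stich [4] recently replaced the gap in the noise coefficient by an average over the spectrum. For large $K$, however, it is the heterogeneity coefficient $\sigma_g/(1-\lambda)$ that determines the number of rounds at high accuracy.

This leaves two questions. 1) *Is the spectral gap the true price of heterogeneity?* 2) *What is the exact worst-case rate of DFedAvgM on a given network, and can momentum change it?*

### 1.1 Our Contributions

We answer both questions without changing the local update or the gossip step.

- **Upper bounds.** We replace the two coefficients in (1) by smaller network constants, uniformly in $\theta\in[0,1]$ and without bounded gradients (Theorem 1). Under the full assumptions of [1], we also remove the worst-case mixing time from the last term (Theorem 2).

- **Lower bounds.** Theorem 1 is tight for every mixing matrix when $K\ge2$ (Theorem 3). Thus momentum changes the worst case only by rescaling the stepsize, up to constants. The same construction refutes [1, Theorem 1] (Proposition 3).

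- **Consequences.** On a ring with tilted weights, the heterogeneity coefficient falls from $m^2$ to $m$. On a clique with one pendant client and standard weights, it falls from $m$ to $\sqrt m$, or to $\mathcal O(1)$ with bounded gradients.

### 1.2 More Related Works

**Decentralized training.** The closest upper bounds are [3, 4]. Momentum variants are analyzed through the spectral gap in [5, 6]. Vogels et al. [7] go beyond the gap for convex problems, and Le Bars et al. [8] do so under an assumption that links the data to the graph. Versini et al. [9] expand the stationary bias of decentralized SGD to first order in the strongly convex case.

**Lower bounds and corrected methods.** Lower bounds for decentralized SGD on particular networks appear in [3, 10]. Our use of a piecewise quadratic loss to turn disagreement into bias comes from the lower bounds for local SGD in [11, 12]. Gradient tracking and multiple gossip steps remove the heterogeneity term, and they nearly attain the optimal rate over the worst graph with a given gap [13, 14]. Those are different algorithms, and by Theorem 3 DFedAvgM cannot match them in general.

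**Markov chains.** Summing a slowly varying input against the Green matrix is the Poisson-equation idea of stochastic approximation [15]. Chatterjee [16] studied the second smallest singular value of $\mathbf I-\mathbf W$ as a spectral gap for nonreversible chains. Our tilted ring and torus are walks of the kind considered there.

### 1.3 Organizations

Section 2 gives the setting. Section 3 recalls the algorithm and defines the network constants. Section 4 states the results, and Section 5 proves them. Section 6 works out examples, and Section 7 concludes.

### 1.4 Notation

A *stack* $\mathbf A$ is a matrix with $m$ rows $\mathbf a_1,\dots,\mathbf a_m$. We set
$$|\mathbf A|_q=\Big(\frac1m\sum_i\|\mathbf a_i\|^q\Big)^{1/q},\qquad |\mathbf A|_\infty=\max_i\|\mathbf a_i\|,$$
where $\|\cdot\|$ is the Euclidean norm. For an $m\times m$ matrix $\mathbf N$, let $\|\mathbf N\|_{r\to q}$ be the supremum of $|\mathbf N\mathbf A|_q/|\mathbf A|_r$ over nonzero stacks of any width. Then $\|\cdot\|_{2\to2}$ is the spectral norm, and doubly stochastic matrices have $\|\cdot\|_{q\to q}\le1$.

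We write $\mathbf P=\mathbf 1\mathbf 1^\top/m$ and $\mathbf\Pi=\mathbf I-\mathbf P$. A bar denotes the average over clients. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

## 2 Problem Formulation and Assumptions

There are $m\ge2$ clients, and the task is
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x)=\frac1m\sum_{i=1}^mf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x;\xi).$$
Throughout, $f(\mathbf 0)-\inf f\le\Delta$. The three assumptions below are those of [1].

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma_l^2$. Moreover, $\frac1m\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2$ for all $\mathbf x$.

**Assumption 3.** $\|\nabla f_i(\mathbf x)\|\le B$ for all $i$ and $\mathbf x$.

**Definition 1 (Mixing matrix).** A mixing matrix is a nonnegative doubly stochastic matrix $\mathbf W=[w_{i,l}]$ whose off-diagonal entries are supported on the edges of the graph, with $\lambda:=\|\mathbf W-\mathbf P\|_{2\to2}<1$.

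This includes all matrices allowed in [1]. We do not require symmetry.

## 3 Decentralized Federated Averaging

### 3.1 The Algorithm and Its Effective Stepsize

All clients start at $\mathbf x^0(i)=\mathbf 0$. In round $t$, client $i$ sets $\mathbf y^{t,-1}(i)=\mathbf y^{t,0}(i)=\mathbf x^t(i)$. For $k=0,\dots,K-1$ it computes
$$\mathbf y^{t,k+1}(i)=\mathbf y^{t,k}(i)-\eta\,\tilde{\mathbf g}^{t,k}(i)+\theta\big(\mathbf y^{t,k}(i)-\mathbf y^{t,k-1}(i)\big),$$
where $\tilde{\mathbf g}^{t,k}(i)$ is a stochastic gradient of $f_i$ at $\mathbf y^{t,k}(i)$. It then sets $\mathbf x^{t+1}(i)=\sum_lw_{i,l}\,\mathbf y^{t,K}(l)$.

We allow $\theta\in[0,1]$ and define
$$a_r=1+\theta+\dots+\theta^{r-1},\qquad A=\sum_{r=1}^Ka_r,\qquad \gamma=\eta A.$$
We call $\gamma$ the *effective stepsize*. Without momentum, $\gamma=\eta K$.

### 3.2 Network Constants

Put $\mathbf W_n=\mathbf W^n-\mathbf P$, so that $\mathbf W_0=\mathbf\Pi$. Define the Green matrix and the noise accumulated at client $i$ by
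$$\mathbf G=\sum_{n\ge0}\mathbf W_n,\qquad v_i=\sum_{n\ge0}\sum_{l=1}^m(\mathbf W_n)_{i,l}^2 .$$
For $q\in\{1,2\}$, let
$$H_q=\|\mathbf G\|_{2\to q},\qquad S_q=\Big(\frac1m\sum_iv_i^{q/2}\Big)^{1/q},\qquad \tau_q=\min\{n\ge1:\|\mathbf W_n\|_{q\to q}\le\tfrac12\}.$$
Finally, let
$$V_q=\sigma_gH_q+\frac{\sigma_lS_q}{\sqrt K},\qquad M=1+\sum_{n\ge1}\|\mathbf W_n\|_{\infty\to1}.$$

Since $\|\mathbf W_n\|_{2\to2}\le\lambda^n$ and $|\mathbf A|_1\le|\mathbf A|_2\le\sqrt m|\mathbf A|_1$, we have
$$H_1\le H_2\le\frac1{1-\lambda},\quad M\le\frac1{1-\lambda},\quad S_1\le S_2\le\frac1{\sqrt{1-\lambda^2}},\tag{2}$$
$$\tau_2\le\Big\lceil\frac{\ln2}{1-\lambda}\Big\rceil,\qquad \tau_1\le\Big\lceil\frac{\ln(2\sqrt m)}{1-\lambda}\Big\rceil .$$

There are two reasons why $H_1$ can be much smaller than $1/(1-\lambda)$. A slow mode that *oscillates* cancels in the sum defining $\mathbf G$. A slow mode that is *concentrated on few clients* has small $\ell_1$ norm.

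## 4 Convergence Analysis

As in [1], we measure stationarity at the average model $\overline{\mathbf x^t}$.

**Theorem 1 (General nonconvexity).** Let Assumptions 1 and 2 hold, let $q\in\{1,2\}$, and suppose $\gamma L\tau_q\le1/16$. For all $K,T\ge1$ and $\theta\in[0,1]$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{6\Delta}{\gamma T}+\frac{20\gamma L\sigma_l^2}{mK}+216\,\gamma^2L^2V_q^2 .$$

With bounded gradients, the stepsize need not depend on the network.

**Theorem 2 (Bounded gradients).** Let Assumptions 1, 2 and 3 hold, and suppose $\gamma L\le1/6$. For all $K,T\ge1$ and $\theta\in[0,1]$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{4\Delta}{\gamma T}+\frac{12\gamma L\sigma_l^2}{mK}+3\gamma^2L^2\Big(BM+\frac{2\sigma_lS_1}{\sqrt K}\Big)^2 .$$

Tuning the stepsize gives explicit rates.

**Proposition 1.** For a suitable $\gamma$, the bound of Theorem 1 is
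$$\mathcal O\left(\sqrt{\frac{L\Delta\sigma_l^2}{mKT}}+\Big(\frac{L\Delta V_q}{T}\Big)^{2/3}+\frac{L\Delta\tau_q}{T}\right).\tag{3}$$
Under Assumption 3, the same rate also holds with $V_q$ replaced by $BM+\sigma_lS_1/\sqrt K$ and $\tau_q$ replaced by $1$.

By (2), the rate (3) with $q=2$ is never worse than (1). For symmetric $\mathbf W$, we have $S_2^2=\frac1m\sum_{i\ge2}(1-\lambda_i^2)^{-1}$. This is the spectral average of [4], plus a term below one that accounts for local steps. Taking $q=1$ can improve both coef&#8203;ficients further, at the cost of a logarithm in the last term.

The next theorem shows that the coefficients for $q=1$ cannot be improved on any network. Let $\mathcal E(\gamma,T)$ be the supremum of $\min_{0\le t<T}\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2$ over all problems satisfying Assumptions 1 and 2 with initial gap at most $\Delta$.

**Theorem 3 (Exact worst case).** For every mixing matrix, $K\ge2$, $\theta\in[0,1]$, $T\ge1$ and $\gamma L\tau_1\le1/16$,
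$$\mathcal E(\gamma,T)=\Theta\left(\min\Big\{L\Delta,\ \frac{\Delta}{\gamma T}+\frac{\gamma L\sigma_l^2}{mK}+\gamma^2L^2V_1^2\Big\}\right).$$
The lower bound is attained by convex functions of one variable.

At high accuracy, larger stepsizes do not help.

**Proposition 2.** There is an absolute constant $c>0$ such that the following holds for $K\ge2$ and $0<\epsilon^2\le c\min\{L\Delta/\tau_1,\ V_1^2/\tau_1^2\}$. The least $T$ for which some $\theta\in[0,1]$ and $\gamma\le1/L$ give $\mathcal E(\gamma,T)\le\epsilon^2$ is
$$\Theta\left(\frac{L\Delta\sigma_l^2}{mK\epsilon^4}+\frac{L\Delta}{\epsilon^3}\Big(\sigma_gH_1+\frac{\sigma_lS_1}{\sqrt K}\Big)\right).$$

For large $K$ this is $\Theta(L\Delta\sigma_gH_1/\epsilon^3)$. Any gain in $H_1$ is then a gain in the leading term of the communication cost.

We finally return to [1]. For $\theta=\sigma_l=0$ and small $\gamma L$, the bound stated in [1, Theorem 1] tends, as $T\to\infty$, to
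$$\mathcal O\Big(\gamma L\sigma_g^2+\frac{\gamma^3L^3(\sigma_g^2+B^2)}{1-\lambda}\Big).\tag{4}$$

**Proposition 3.** For every $p\in(0,1)$ there is a two-client problem with the following properties. It satisfies Assumptions 1–3 with $\sigma_l=0$ and $B=4\sigma_g$, and its mixing matrix is symmetric with $1-\lambda=p$. DFedAvgM with $K=2$, $\theta=0$ and $\gamma L=2^{-15}p$ has $\|\nabla f(\overline{\mathbf x^t})\|^2\ge2^{-60}\sigma_g^2$ for all $t$.

Here (4) is $\mathcal O(p\sigma_g^2)$, so [1, Theorem 1] fails for small $p$. Its proof bounds the distance from a local iterate to $\overline{\mathbf x^t}$ by the distance to $\mathbf x^t(i)$, which omits the consensus error. Theorem 2 is a valid replacement under the same assumptions.

## 5 Proofs

### 5.1 Technical Lemmas

Fix $q$, and write
$$\tau=\tau_q,\qquad \kappa=\gamma L\tau,\qquad \beta_n=\|\mathbf W_n\|_{q\to q},\qquad \nu^2=\frac{\gamma L\sigma_l^2}{mK}.$$
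For $0\le j<k\le K$, define the weights
$$b_{k,j}=\frac{a_{k-j}}A,\qquad \omega_j=b_{K,j},\qquad \alpha_k=\sum_{j<k}b_{k,j},$$
with $\alpha_0=0$.

Let $\mathbf X^t$, $\mathbf Y^{t,k}$ and $\mathbf U^{t,k}$ be the stacks of models, local iterates and stochastic gradients. Let $\mathbf\Xi^{t,k}$ be the stack of noises $\tilde{\mathbf g}^{t,k}(i)-\nabla f_i(\mathbf y^{t,k}(i))$. For a family of stacks $\mathbf A^{t,j}$, define the linear map
$$\mathcal L^{t,k}(\mathbf A)=\sum_{n=1}^t\mathbf W_n\sum_{j=0}^{K-1}\omega_j\mathbf A^{t-n,j}+\sum_{j<k}b_{k,j}\mathbf A^{t,j}.$$

We use the norm $[\![\mathbf A]\!]=(\mathbb E|\mathbf A|_q^2)^{1/2}$ for random stacks, and $[\![\mathbf a]\!]=(\mathbb E\|\mathbf a\|^2)^{1/2}$ for random vectors. Put
$$g_t=[\![\nabla f(\overline{\mathbf x^t})]\!],\qquad e_t=\max_{0\le k<K}[\![\mathbf Y^{t,k}-\mathbf P\mathbf X^t]\!].$$
These are finite because gradients grow at most linearly. Let $g$ and $e$ be their root mean squares over $0\le t<T$.

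**Lemma 1.** For every $\theta\in[0,1]$ the following hold.

1. $\mathbf Y^{t,k}=\mathbf X^t-\gamma\sum_{j<k}b_{k,j}\mathbf U^{t,j}$ and $\mathbf Y^{t,k}-\mathbf P\mathbf X^t=-\gamma\mathcal L^{t,k}(\mathbf U)$.
2. $0\le b_{k,j}\le\omega_j$, $\sum_j\omega_j=1$, and $1/K\le\sum_j\omega_j^2\le2/K$.
3. Let $K\ge2$, $I=\{k:0\le k\le K/16\}$ and $J=\{k:K/2\le k<K\}$. Each of $I$ and $J$ has $\omega$-weight at least $1/16$. On $I$ we have $\alpha_k\le1/16$. On $J$ we have $\alpha_k\ge1/8$ and $\sum_jb_{k,j}^2\ge1/(64K)$.

**Lemma 2.** We have $\beta_n\le2\cdot2^{-\lfloor n/\tau\rfloor}$, and
$$\sum_{n\ge0}\beta_n\le4\tau,\qquad\sum_{n\ge0}n\beta_n\le8\tau^2,\qquad\sum_{n\ge0}\sqrt n\,\beta_n\le6\tau^{3/2}.$$
For $\alpha\in[0,1]$,
$$\sum_{n=1}^t\mathbf W_n+\alpha\mathbf\Pi=\big((1-\alpha)\mathbf W+\alpha\mathbf I-\mathbf W^{t+1}\big)\mathbf G,\tag{5}$$
and the factor in parentheses has $q\to q$ norm at most $2$.

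**Lemma 3.** Under Assumption 2, $[\![\mathcal L^{t,k}(\mathbf\Xi)]\!]\le2\sigma_lS_q/\sqrt K$.

**Lemma 4.** Under Assumptions 1 and 2, for $n\le t$,
$$[\![\overline{\mathbf x^t}-\overline{\mathbf x^{t-n}}]\!]\le\gamma\sum_{l=1}^n(g_{t-l}+Le_{t-l})+\gamma\sigma_l\sqrt{\frac{2n}{mK}}.\tag{6}$$
If also $\gamma L\le1/6$, then
$$g^2\le\frac{4\Delta}{\gamma T}+3L^2e^2+12\nu^2.\tag{7}$$

**Lemma 5.** Under Assumptions 1 and 2, if $\kappa\le1/16$, then $Le\le4\gamma LV_q+\frac3{16}g+\frac13\nu$.

The lower bound uses the function
$$\varphi(y)=\tfrac{3L}4y+\tfrac L4|y|,$$
whose slope is $L/2$ for $y<0$ and $L$ for $y>0$.

**Lemma 6.** Let $d=1$, $q=1$, $K\ge2$ and $\kappa\le2^{-14}$. Let $f_i'(x)=\varphi(x-\delta)+\sigma_gu_i$ for some $\delta\in\mathbb R$. Consider two cases.

- **(H)** There is no noise, $\mathbf u$ has mean zero, and $\rho=\gamma\sigma_g|\mathbf G\mathbf u|_1$.
- **(N)** The noise is additive $\mathcal N(0,\sigma_l^2)$, $\mathbf u=\mathbf 0$, and $\rho=\gamma\sigma_lS_1/\sqrt K$.

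In both cases, for all $t\ge10\tau$,
$$\sum_{k=0}^{K-1}\omega_k\,\mathbb E|\mathbf\Pi\mathbf Y^{t,k}|_1\ge2^{-10}\rho .$$

### 5.2 Proof of Technical Lemmas

#### 5.2.1 Proof of Lemma 1

By induction, $\mathbf Y^{t,k+1}-\mathbf Y^{t,k}=-\eta\sum_{j\le k}\theta^{k-j}\mathbf U^{t,j}$. Summing over $k$ gives the first identity. Hence $\mathbf X^{t+1}=\mathbf W(\mathbf X^t-\gamma\sum_j\omega_j\mathbf U^{t,j})$. Unrolling from $\mathbf X^0=\mathbf 0$ and using $\mathbf\Pi\mathbf W^n=\mathbf W_n$ gives the second identity.

The sequence $a_r$ is nondecreasing, so $b_{k,j}\le\omega_j$ and $\alpha_k\le k/K$. The sequence $a_r/r$ is nonincreasing, so $a_r\ge ra_K/K$ and $(K+1)a_K/2\le A\le Ka_K$. It follows that
$$\frac{K-j}{K^2}\le\omega_j\le\frac2K,\qquad \alpha_k\ge\frac{k(k+1)}{2K^2}.$$
Together with the Cauchy–Schwarz inequality, this proves part 2.

The set $I$ contains at least $K/16$ indices, and they carry the largest weights. The set $J$ has weight at least
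$$\sum_{r=1}^{\lfloor K/2\rfloor}\frac r{K^2}\ge\frac{K^2-1}{8K^2}\ge\frac1{16}.$$
The bounds on $\alpha_k$ follow from those above. Finally, $\sum_jb_{k,j}^2\ge\alpha_k^2/k\ge1/(64K)$ on $J$. ∎

#### 5.2.2 Proof of Lemma 2

We always have $\beta_n\le2$. If $n=s\tau+r$ with $s\ge1$, then $\mathbf W_n=(\mathbf W_\tau)^s\mathbf W^r$, so $\beta_n\le2^{-s}$. Summing over blocks of length $\tau$ gives the first two sums, and the Cauchy–Schwarz inequality gives the third.

Identity (5) follows from $\mathbf W^r\mathbf G=\sum_{n\ge r}\mathbf W_n$ and $(\mathbf I-\mathbf W)\mathbf G=\mathbf\Pi$. The factor in parentheses is a difference of two doubly stochastic matrices. ∎

#### 5.2.3 Proof of Lemma 3

The noises are martingale differences in $(t,j)$ and are conditionally independent across clients. They are therefore pairwise orthogonal.

The term $n=0$ contributes $1-1/m\ge1/m$ to $v_i$. By Lemma 1, row $i$ of $\mathcal L^{t,k}(\mathbf\Xi)$ has second moment at most
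$$\frac{2\sigma_l^2}K\Big(v_i-\big(1-\tfrac1m\big)+1\Big)\le\frac{4\sigma_l^2v_i}K .$$
For $q=2$, average over $i$. For $q=1$, apply Minkowski's inequality. ∎

#### 5.2.4 Proof of Lemma 4

Let $\mathbf R^{t,j}$ be the stack with rows $\nabla f_i(\mathbf y^{t,j}(i))-\nabla f_i(\overline{\mathbf x^t})$. Then $[\![\mathbf R^{t,j}]\!]\le Le_t$. Gossip preserves the average, so
$$\overline{\mathbf x^{t+1}}-\overline{\mathbf x^t}=-\gamma\big(\nabla f(\overline{\mathbf x^t})+\mathbf r^t+\boldsymbol\xi^t\big),$$
where $\mathbf r^t=\sum_j\omega_j\overline{\mathbf R^{t,j}}$ and $\boldsymbol\xi^t=\sum_j\omega_j\overline{\mathbf\Xi^{t,j}}$.

We have $[\![\mathbf r^t]\!]\le Le_t$, because the norm of the average row is at most $|\cdot|_1\le|\cdot|_q$. The $\boldsymbol\xi^t$ are martingale differences with second moment at most $2\sigma_l^2/(mK)$. This gives (6).

Smoothness and $\mathbb E\langle\nabla f(\overline{\mathbf x^t}),\boldsymbol\xi^t\rangle=0$ give
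$$\mathbb Ef(\overline{\mathbf x^{t+1}})-\mathbb Ef(\overline{\mathbf x^t})\le-\frac\gamma2g_t^2+\frac\gamma2L^2e_t^2+\frac{3L\gamma^2}2\Big(g_t^2+L^2e_t^2+\frac{2\sigma_l^2}{mK}\Big).$$
For $\gamma L\le1/6$, the right side is at most $-\frac\gamma4g_t^2+\frac{3\gamma}4L^2e_t^2+3\gamma\nu^2$. Summing over $t$ proves (7). ∎

#### 5.2.5 Proof of Lemma 5

Let $\mathbf F^t$ be the stack with rows $\nabla f_i(\overline{\mathbf x^t})$, so that $\mathbf U^{t,j}=\mathbf F^t+\mathbf R^{t,j}+\mathbf\Xi^{t,j}$. The main step is to freeze the heterogeneity at time $t$ and sum the matrices *before* taking norms:
$$
\begin{aligned}
\mathcal L^{t,k}(\mathbf U)={}&\Big(\sum_{n=1}^t\mathbf W_n+\alpha_k\mathbf\Pi\Big)\mathbf\Pi\mathbf F^t+\alpha_k\mathbf P\mathbf F^t\\
&+\sum_{n=1}^t\mathbf W_n(\mathbf F^{t-n}-\mathbf F^t)+\mathcal L^{t,k}(\mathbf R)+\mathcal L^{t,k}(\mathbf\Xi).
\end{aligned}
$$

We bound the five terms in the norm $[\![\cdot]\!]$.

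1. The first is at most $2\sigma_gH_q$, by (5) and $|\mathbf\Pi\mathbf F^t|_2\le\sigma_g$.
2. The second is at most $g_t$.
3. The third is at most $L\sum_{n=1}^t\beta_n[\![\overline{\mathbf x^t}-\overline{\mathbf x^{t-n}}]\!]$, by Assumption 1.
4. The fourth is at most $L(e_t+\sum_{n=1}^t\beta_ne_{t-n})$.
5. The fifth is at most $2\sigma_lS_q/\sqrt K$, by Lemma 3.

None of these bounds depends on $k$. Insert (6) and take the root mean square over $t$. Delaying a sequence and padding it with zeros does not increase its root mean square. Lemmas 1 and 2 therefore give
$$e\le2\gamma V_q+\gamma g+8\gamma^2L\tau^2(g+Le)+6\gamma^2L\tau^{3/2}\sigma_l\sqrt{\frac2{mK}}+5\gamma L\tau e .$$
Multiplying by $L$ and using $\gamma L\le\kappa$, we get
$$Le\le2\gamma LV_q+(\kappa+8\kappa^2)g+(5\kappa+8\kappa^2)Le+6\sqrt2\,\kappa^{3/2}\nu .$$
For $\kappa\le1/16$, the last three coefficients are at most $3/32$, $1/2$ and $1/6$. Rearranging proves the lemma. ∎

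#### 5.2.6 Proof of Lemma 6

Let $\mathbf Z^{t,k}=-\gamma\mathbf\Pi\mathcal L^{t,k}(\sigma_g\mathbf u+\mathbf\Xi)$. This is the disagreement that would arise if $\varphi$ were absent. We first show that
$$\mathbb E|\mathbf Z^{t,k}|_1\le2\rho\ \text{ for all }t,k,\qquad \sum_k\omega_k\mathbb E|\mathbf Z^{t,k}|_1\ge2^{-9}\rho\ \text{ for }t\ge10\tau.\tag{8}$$
Note that $\beta_{t+1}\le2^{-9}$ when $t\ge10\tau$.

*Case (H).* The upper bound follows from (5). The same identity gives
$$\mathbf Z^{t,k}=-\gamma\sigma_g(\mathbf z_k-\mathbf W_{t+1}\mathbf G\mathbf u),\qquad \mathbf z_k=\mathbf G\mathbf u-(1-\alpha_k)\mathbf u .$$
For $k\in I$ and $k'\in J$,
$$(\alpha_{k'}-\alpha_k)\mathbf G\mathbf u=(1-\alpha_k)\mathbf z_{k'}-(1-\alpha_{k'})\mathbf z_k .$$
Hence $|\mathbf z_k|_1+|\mathbf z_{k'}|_1\ge|\mathbf G\mathbf u|_1/16$. Choose $k$ and $k'$ to minimize $|\mathbf z_k|_1$ over $I$ and $J$, respectively. Lemma 1 then gives $\sum_k\omega_k|\mathbf z_k|_1\ge2^{-8}|\mathbf G\mathbf u|_1$. Subtracting $\beta_{t+1}|\mathbf G\mathbf u|_1$ proves (8).

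*Case (N).* Entry $i$ of $\mathbf Z^{t,k}$ is a centered Gaussian with variance at most $2\gamma^2\sigma_l^2v_i/K$. This gives the upper bound.

Let $v_i^{(t)}$ be the part of $v_i$ with $n\le t$. For $k\in J$, Lemma 1 shows that the variance is at least $\gamma^2\sigma_l^2v_i^{(t)}/(64K)$. Apply $\mathbf W_{t+1}$ to the stack $[\mathbf W_0,\dots,\mathbf W_N]$ and let $N\to\infty$. This yields
$$\frac1m\sum_i\big(v_i-v_i^{(t)}\big)^{1/2}\le\beta_{t+1}S_1 .$$
So for $k\in J$ and $t\ge10\tau$, we have $\mathbb E|\mathbf Z^{t,k}|_1\ge\sqrt{2/\pi}\,(1-2^{-9})\rho/8$. Since $J$ has weight at least $1/16$, (8) follows.

*The effect of $\varphi$.* Apply $\varphi$ entrywise. By Lemma 1,
$$\mathbf\Pi\mathbf Y^{t,k}-\mathbf Z^{t,k}=-\gamma\mathbf\Pi\mathcal L^{t,k}\big(\varphi(\mathbf Y-\delta)\big).$$
Each $\mathbf W_n$, including $\mathbf W_0$, annihilates constant vectors. Hence $|\mathbf W_n\varphi(\mathbf Y-\delta)|_1\le\beta_nL|\mathbf\Pi\mathbf Y|_1$.

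Let $D_t$ be the maximum of $\mathbb E|\mathbf\Pi\mathbf Y^{t',k}|_1$ over $t'\le t$ and $k<K$. Lemma 2 gives $\mathbb E|\mathbf\Pi\mathbf Y^{t,k}-\mathbf Z^{t,k}|_1\le4\kappa D_t$. Thus $D_t\le2\rho+4\kappa D_t$, and so $D_t\le4\rho$. The effect of $\varphi$ is therefore at most $16\kappa\rho\le2^{-10}\rho$. Subtracting this from (8) completes the proof. ∎

### 5.3 Proof of Theorem 1

Lemma 5 gives $3L^2e^2\le144\gamma^2L^2V_q^2+\frac13g^2+\nu^2$. Substituting into (7) yields
$$\frac23g^2\le\frac{4\Delta}{\gamma T}+13\nu^2+144\gamma^2L^2V_q^2 ,$$
which implies the claim. ∎

### 5.4 Proof of Theorem 2

Take $q=1$. The stack $\mathbf U^{t,j}-\mathbf\Xi^{t,j}$ consists of exact gradients, so its rows have norm at most $B$. Hence $|\mathcal L^{t,k}(\mathbf U-\mathbf\Xi)|_1\le BM$. Lemmas 1 and 3 give $e_t\le\gamma(BM+2\sigma_lS_1/\sqrt K)$. Substitute this into (7). ∎

### 5.5 Proof of Proposition 1

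In Theorem 1, take
$$\gamma=\min\left\{\frac1{16L\tau_q},\ \sqrt{\frac{mK\Delta}{L\sigma_l^2T}},\ \Big(\frac{\Delta}{L^2V_q^2T}\Big)^{1/3}\right\},$$
omitting any entry with a zero denominator. Bound $1/\gamma$ by the sum of the reciprocals of the entries. Bound $\gamma$ by the second entry in the noise term, and by the third entry in the last term. Theorem 2 is treated in the same way, with first entry $1/(6L)$. ∎

### 5.6 Proof of Theorem 3

The upper bound follows from Theorem 1 and $\|\nabla f(\mathbf 0)\|^2\le2L\Delta$.

For the lower bound, take $q=1$. We may assume $\kappa\le2^{-14}$: replacing $L$ by $2^{-10}L$ shrinks the problem class and changes the claimed bound only by a constant factor. It suffices to give one instance for each term, with that term capped at $L\Delta$.

**The optimization term.** Let $s^2=\Delta/(\gamma T+1/(2L))$. Use no noise, and let all clients hold the function with
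$$f'(x)=\min\{0,\ -s+L\max(0,x-\gamma Ts)\}.$$
Its initial gap is $\Delta$. By induction, the local iterates in rounds $t<T$ equal $\gamma s(t+\alpha_k)\le\gamma Ts$. Hence $f'(\overline{x^t})^2=s^2\ge\frac12\min\{\Delta/(\gamma T),\,2L\Delta\}$.

**The variance term.** Let all clients hold $f(x)=\frac L2(x-\delta)^2$ with $\delta^2=2\Delta/L$, and add $\mathcal N(0,\sigma_l^2)$ noise. Shift coordinates so that the minimizer is $0$. The averages satisfy
$$\overline{y^{t,k}}=\overline{x^t}-\gamma\sum_{j<k}b_{k,j}\big(L\overline{y^{t,j}}+\overline{\Xi^{t,j}}\big).$$
By linearity, $\overline{x^{t+1}}=\chi\overline{x^t}+N^t$, where $\chi$ is a constant and $N^t$ is centered and independent of $\overline{x^t}$.

To bound $\chi$, run the recursion from $1$ without noise. Then $\max_k|\overline{y^{t,k}}|\le2$, so $\chi\ge1-2\gamma L$.

To bound $N^t$, run the recursion from $0$ with noise, and put $s^2=\sigma_l^2\sum_j\omega_j^2/m\ge\sigma_l^2/(mK)$. Then $\max_k[\![\overline{y^{t,k}}]\!]\le2\gamma s$, so $[\![N^t]\!]\ge\gamma s-2\gamma^2Ls\ge\gamma s/2$.

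It follows that
$$\mathbb E(\overline{x^{t+1}})^2\ge(1-4\gamma L)\,\mathbb E(\overline{x^t})^2+\gamma^2s^2/4 .$$
By induction, $\mathbb Ef'(\overline{x^t})^2\ge\min\{2L\Delta,\ \nu^2/16\}$ for all $t$.

**The two network terms.** We first find a vector $\mathbf u$ with mean zero, $|\mathbf u|_2\le1$ and $|\mathbf G\mathbf u|_1\ge H_1/2$. Take a stack with $|\mathbf A|_2=1$ and $|\mathbf G\mathbf A|_1\ge0.9H_1$. For a standard Gaussian vector $\mathbf z$,
$$\mathbb E|\mathbf G\mathbf A\mathbf z|_1=\sqrt{2/\pi}\,|\mathbf G\mathbf A|_1>H_1/2,\qquad \mathbb E|\mathbf A\mathbf z|_2\le1 .$$
So some $\mathbf z$ has $|\mathbf G\mathbf A\mathbf z|_1>\frac12H_1|\mathbf A\mathbf z|_2$. Take $\mathbf u=\mathbf\Pi\mathbf A\mathbf z/|\mathbf A\mathbf z|_2$.

Now consider either case of Lemma 6, with this $\mathbf u$ in case (H). Set
$$\delta=\min\{2^{-13}\rho,\ 2\sqrt{\Delta/L}\}.$$
Assumptions 1 and 2 hold, and the initial gap is $L\delta^2/4\le\Delta$. Shift coordinates so that $f'=\varphi$ and the run starts at $-\delta$.

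Fix $t$, and define
$$\mu_t=\mathbb E\,\overline{x^t},\qquad p_k=\mathbb E\,\overline{\varphi(\mathbf Y^{t,k})},\qquad \ell=\sum_k\omega_k\mathbb E|\mathbf Y^{t,k}|_1 .$$
The terms $\sigma_gu_i$ and the noise have zero average in expectation. Since $|p_j|\le L\,\mathbb E|\mathbf Y^{t,j}|_1$, Lemma 1 gives
$$\mathbb E\,\overline{y^{t,k}}=\mu_t-\gamma\sum_{j<k}b_{k,j}p_j\ge\mu_t-\gamma L\ell .$$
By the definition of $\varphi$,
$$\sum_k\omega_kp_k\ge\frac{3L}4(\mu_t-\gamma L\ell)+\frac L4\ell\ge\frac{3L}4\mu_t+\frac L8\ell .$$
Also $|\mathbf\Pi\mathbf Y|_1\le2|\mathbf Y|_1$, so Lemma 6 gives $\ell\ge2^{-11}\rho$ for $t\ge10\tau$. Since $\mu_{t+1}=\mu_t-\gamma\sum_k\omega_kp_k$, we obtain
$$\mu_{t+1}\le\Big(1-\frac{3\gamma L}4\Big)\mu_t-2^{-14}\gamma L\rho\,\mathbb 1\{t\ge10\tau\}.$$

For $t\le10\tau$, this gives $\mu_t\le-\delta(1-7.5\kappa)\le-\delta/2$. For later $t$, the inequality $\mu_t\le-\delta/2$ is preserved because $3\delta/8\le2^{-14}\rho$. Finally, $|\varphi(y)|\ge L|y|/2$. Hence, for all $t$,
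$$\mathbb Ef'(\overline{x^t})^2\ge\frac{L^2\delta^2}{16}=\min\Big\{2^{-30}L^2\rho^2,\ \frac{L\Delta}4\Big\}.\tag{9}$$
Case (H) gives the term $\gamma^2L^2\sigma_g^2H_1^2$, and case (N) gives the term $\gamma^2L^2\sigma_l^2S_1^2/K$. ∎

### 5.7 Proof of Proposition 2

The upper bound follows from (3) with $q=1$, because the condition on $\epsilon$ gives $\tau_1/\epsilon^2\le V_1/\epsilon^3$.

For the lower bound, suppose first that $1/(16L\tau_1)<\gamma\le1/L$. Apply Theorem 3 with the smaller smoothness constant $L'=1/(16\gamma\tau_1)\ge L/(16\tau_1)$. For every $T$ it gives
$$\mathcal E(\gamma,T)=\Omega\big(\min\{L\Delta/\tau_1,\ V_1^2/\tau_1^2\}\big),$$
which exceeds $\epsilon^2$ when $c$ is small.

Any successful choice therefore has $\gamma L\tau_1\le1/16$. Theorem 3 then forces
$$T=\Omega\Big(\frac{\Delta}{\gamma\epsilon^2}\Big),\qquad \frac1\gamma=\Omega\Big(\frac{L\sigma_l^2}{mK\epsilon^2}+\frac{LV_1}\epsilon\Big).$$
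Combining the two proves the claim. ∎

### 5.8 Proof of Proposition 3

Take $w_{1,2}=w_{2,1}=p/2$ and $\mathbf u=(1,-1)^\top$ in case (H). Then $\mathbf W_n=(1-p)^n\mathbf\Pi$, $\tau_1\le2/p$ and $|\mathbf G\mathbf u|_1=1/p$. So $\kappa\le2^{-14}$ and $\rho=2^{-15}\sigma_g/L$. With $\delta=2^{-13}\rho$, inequality (9) gives the stated lower bound.

It remains to enforce Assumption 3. In the shifted coordinates, $|y-\eta\varphi(y)|\le(1-\eta L/2)|y|$. A local step therefore maps $|\mathbf Y|_2$ to at most $(1-\eta L/2)|\mathbf Y|_2+\eta\sigma_g$, and gossip does not increase this norm.

Hence $|\mathbf Y|_2\le2\sigma_g/L$ throughout, and every iterate lies in $[-3\sigma_g/L,\,3\sigma_g/L]$. Truncating $\varphi$ at $\pm3\sigma_g$ leaves the run unchanged and gives $B=4\sigma_g$. ∎

## 6 Examples

We evaluate the constants analytically on three networks. The first term of (3) dominates once
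$$T\gtrsim L\Delta\Big(\frac{(mK)^3V_q^4}{\sigma_l^6}+\frac{mK\tau_q^2}{\sigma_l^2}\Big).$$
We call this threshold the transient time, and report its dependence on $m$ with all other parameters fixed.

### 6.1 Ring

Let $m\ge3$, and let $\mathbf W$ be any symmetric mixing matrix on the ring, as in the experiments of [1]. Take $u_i=\sqrt2\cos(2\pi i/m)$ and use the inner product normalized by $1/m$. Then $\langle\mathbf u,(\mathbf I-\mathbf W)\mathbf u\rangle\le4\pi^2/m^2$. By the Cauchy–Schwarz inequality, $\langle\mathbf u,\mathbf G\mathbf u\rangle\ge m^2/(4\pi^2)$. Since $|\mathbf u|_\infty\le\sqrt2$, we get $H_1=\Omega(m^2)$.

Now tilt the weights: $w_{i,i}=w_{i,i+1}=1/2$. This matrix is normal, with eigenvalues $(1+e^{2\pi\mathrm ik/m})/2$. Its spectral gap is still $\Theta(m^{-2})$, so (1) predicts no gain. However,
$$H_1\le H_2=\frac1{\sin(\pi/m)}\le\frac m2 .$$
By Proposition 2, for large $K$ and small $\epsilon$, tilting saves a factor $\Omega(m)$ in rounds over *every* symmetric choice of weights.

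### 6.2 Torus

On the $n\times n$ torus, with $m=n^2$, the same test vector gives $H_1=\Omega(m)$ for symmetric weights. Instead, put weight $1/2$ on the client itself, $\alpha/2$ on its right neighbor and $(1-\alpha)/2$ on its upper neighbor, with $\alpha=1/\sqrt2$.

At a nonzero frequency $\mathbf k\in(-n/2,n/2]^2$, the eigenvalue of $\mathbf I-\mathbf W$ has real part $\Omega(\|\mathbf k\|^2/n^2)$. Its imaginary part has modulus
$$\frac\pi n\,|\alpha k_1+(1-\alpha)k_2|+\mathcal O(\|\mathbf k\|^3/n^3).$$
Since $\sqrt2$ is badly approximable, $|\alpha k_1+(1-\alpha)k_2|=\Omega(1/\|\mathbf k\|)$.

Use the real part when $\|\mathbf k\|\ge n^{1/3}$, and the imaginary part otherwise. Every nonzero eigenvalue then has modulus $\Omega(n^{-4/3})$. The matrix is normal, so $H_1\le H_2=\mathcal O(m^{2/3})$.

### 6.3 One Poorly Connected Client

Let $\mathbf W$ be symmetric, with an eigenvalue $1-p\ge1/2$ whose eigenvector $\boldsymbol\phi$ has $|\boldsymbol\phi|_2=1$ and $|\boldsymbol\phi|_1\le2/\sqrt m$. Suppose all other nontrivial eigenvalues lie in $[-1/2,1/2]$.

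The projection onto $\boldsymbol\phi$ has $2\to1$ norm at most $2/\sqrt m$ and $\infty\to1$ norm at most $4/m$. Also $v_i\le\phi_i^2/(mp)+4/3$. Hence
$$H_1\le2+\frac2{p\sqrt m},\qquad M\le2+\frac4{pm},\qquad S_1\le2+\frac2{m\sqrt p},\qquad S_2^2\ge\frac1{2mp}.$$

**A clique with a pendant client.** Let $m\ge4$, and let $\mathbf W$ be $\mathbf I$ minus $1/m$ times the graph Laplacian. The nontrivial eigenvalues are $1-1/m$, $1/m$ and $0$. The slow eigenvector is proportional to $-(m-2)$ at the pendant client, $0$ at its neighbor and $1$ elsewhere. So the bounds above apply with $p=1/m$.

Theorem 2 then gives a network term of $\mathcal O(L\Delta(B+\sigma_l/\sqrt K)/\epsilon^3)$ rounds for $\epsilon\le B$. The accelerated gossip methods [13, 14] guarantee $L\Delta\sqrt m/\epsilon^2$ here, up to logarithms. Our bound is smaller whenever $(B+\sigma_l/\sqrt K)/\epsilon\ll\sqrt m$.

**A weakly linked client.** On the complete graph, give weight $p/m$ to the edges at client $1$ and weight $1/m$ to the other edges. The conditions above hold with $\boldsymbol\phi$ proportional to $(m-1,-1,\dots,-1)$. For $p=m^{-2}$ we get $S_1=\mathcal O(1)$, whereas $S_2^2\ge m/2$. So the noise coefficient of [4] also improves polynomially.

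| Network | $1/(1-\lambda)$ | New coefficient | Transient time from (1) | New transient time |
|---|---|---|---|---|
| Tilted ring | $m^2$ | $H_1=\mathcal O(m)$ | $m^{11}$ | $m^7$ |
| Tilted torus | $m$ | $H_1=\mathcal O(m^{2/3})$ | $m^7$ | $m^{17/3}$ |
| Clique with pendant | $m$ | $H_1=\mathcal O(\sqrt m)$ | $m^7$ | $m^5$ |
| Same, with Assumption 3 | $m$ | $M=\mathcal O(1)$ | $m^7$ | $m^3$ |

## 7 Concluding Remarks

We determined the worst-case error of DFedAvgM on every network, up to absolute constants. Heterogeneity enters through $H_1$ and noise through $S_1$, while momentum only rescales the stepsize. These constants can be polynomially smaller than their spectral-gap counterparts. Where they are not, as for heterogeneity on the ring with symmetric weights, Theorem 3 shows that no better analysis exists.

The lower bound concerns DFedAvgM with a constant stepsize and $K\ge2$; it does not apply to other algorithms. We have not determined the exact error when $\gamma L\tau_1>1/16$, and we do not claim that Theorem 2 is tight.
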